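\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{cor}[thm]{COROLLARY}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{lemma}[thm]{LEMMA}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}

\begin{document}
\title{Which Data Refute a Piecewise Linear Switched System?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the validation of linear control systems with bounded predictable coefficients and multiplicative noise, driven by a non-explosive marked point process. One observes independent copies of the switching path and of the terminal state, the latter with a Gaussian error. Controls and initial states are unknown. We determine the data for which no statistical test can reject the model. When the datum is a function of the path, these are the limits in probability of reachable states. The main result identifies them with the data that, outside a null set, are \textit{exactly reachable on every finite set of paths}. For general data, exact reachability is replaced by a coupling condition. Such data need not belong to the $\LL^2$-closure of the reachable set. For finite homogeneous Markov switching with mode-dependent coefficients, the criterion is explicit in terms of Kalman subspaces. It then describes the closure in $\LL^p$ for all $p<1$, but in general not for $p=1$. Suppose moreover that the modes are controllable and that the largest controllability index of a mode entered by a jump is $r\geq2$. Then refuting all controls of energy at most $\mathcal{E}$ from a bounded function of the path takes at least of the order of $\mathcal{E}^{1/(2r-2)}$ observations, and this order is attained.
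\end{abstract}
\textbf{\textit{AMS MSC: }}93B05, 93E20, 60G55, 62G10\\
\textbf{\textit{Keywords: }}Reachability in probability; Model validation; Controlled switch process; Scenario tree; Coupling; Stochastic gene networks

\section{Introduction}
Let $\Gamma$ be a pure jump process of modes, with compensated random measure $\tilde q$, and let the $\R^n$-valued component $X$ solve
\begin{equation}\label{eq0}
dX_t^{x,u}=\left(A_tX_t^{x,u}+B_tu_t\right)dt+\int_EC_t(\theta)X_{t-}^{x,u}\,\tilde q(dt,d\theta),\qquad X_0^{x,u}=x,
\end{equation}
on $[0,T]$. In a gene network, $\Gamma$ records the state of the promoters, $X$ the concentrations and $u$ an exogenous input. Goreac \cite{G} gives two reasons for describing the terminal data $\xi$ that this system can approach. One is to steer it. The other is to \textit{validate the model}, by comparing measured data with feasible outcomes. He describes the $\LL^2$-closure of the reachable set as the zero set of a value function $V(T,\xi)$, which he computes through backward stochastic Riccati equations.

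An experiment, however, returns only the switching paths and the noisy terminal states of finitely many cells. This raises the question addressed here. \textit{Which data allow one to reject the model from such a sample, and how many cells does it take?} The condition $V(T,\xi)>0$ turns out not to suffice. We give a necessary and sufficient condition for bounded predictable coefficients and an arbitrary non-explosive switching law. It also covers data that are not functions of the switching path.

Mean-square controllability is well studied. For switched systems we refer to \cite{GM,GGR,G}. For Brownian systems with constant coefficients, the criterion of \cite{BQT} has recently been extended to a full classification \cite{LW}. These works rely on duality with backward equations. Controllability in probability has been considered for additive noise \cite{Z,BM} and for jump parameters \cite{Ma}, mainly with deterministic targets. Dudley's theorem \cite{Du} shows how much the representation of random variables changes when integrability is dropped. To our knowledge, the random targets of (\ref{eq0}) that are reachable in probability have not been described. Convergence in probability is not locally convex, and the dual equation no longer characterizes them.

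The underlying idea is the following. Along finitely many switching paths, the terminal values of (\ref{eq0}) form a finite-dimensional linear space. The relations defining this space pass to almost sure limits, so they are necessary for reachability in probability. We prove that there is no other obstruction. Up to a set of small probability, the time until the next jump splits into finitely many blocks. On each block some directions are frozen, while the others can be set almost at will. The frozen directions depend on finitely many parameters, and a uniform law of large numbers shows that finitely many paths control all of them at once.

Several ingredients are borrowed. The jump-by-jump description of the system follows \cite{CFJ,G}. The link between testability and closed convex hulls is classical \cite{Kr,BS,DP}, and Proposition \ref{PropTest} is an instance of it. Conditional sampling of scenario trees is standard in discrete-time stochastic programming \cite{Sh,Pen}; here time is continuous, and no compactness, coercivity or convexity is available. The gluing of couplings along a tree goes back to \cite{Vo}. Lemma \ref{LemmaLp} is a version, for control systems, of the Douady--Peetre phenomenon in Sobolev spaces with $p<1$ \cite{Pee}.

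Section \ref{SecPrel} fixes the model and the statistical setting. Section \ref{SecBasic} reduces the question to a closure problem and gives two examples. Section \ref{SecMain} contains the main result (Theorem \ref{ThMain}), its explicit Markovian form (Theorem \ref{ThMarkov}) and the sample size under an energy budget (Theorem \ref{ThBudget}). The structural result behind Theorem \ref{ThMain} is stated in Section \ref{SecStruct}. After some perspectives in Section \ref{SecConcl}, the proofs are given in Section \ref{SecProofs}.

\section{Preliminaries}\label{SecPrel}
\subsection{General Notations}
The horizon $T>0$ and the initial mode are fixed, and the mode space $E$ is Polish. A \textit{scenario} is a finite, possibly empty, sequence
\[\omega=(t_1,\theta_1,\ldots,t_k,\theta_k),\qquad 0<t_1<\dots<t_k\leq T,\quad\theta_a\in E.\]
We let $\Omega$ be the standard Borel space of scenarios and $\PP$ an \textit{arbitrary} probability on $\Omega$. The jump times are denoted by $T_1<T_2<\dots$.
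\begin{itemize}
\item A scenario $e$ may also be read as a past history. Its last jump time is $t_e$, with $t_\emptyset=0$. The scenario obtained by adding a jump is $e\oplus(t,\theta)$, and $\Omega_e$ is the set of scenarios having $e$ as a prefix.
\item A \textit{predictable} process is a Borel function $f(e,t)$, evaluated at the history $e$ formed by the jumps strictly before $t$.
\item The space $\mathcal U$ of \textit{admissible} controls consists of the $\R^d$-valued predictable $u$ with $\|u\|^2:=\E\int_0^T|u_t|^2dt<\infty$.
\item Transposition is denoted by $^*$. The letter $\kappa$ stands for positive constants that may change from line to line.
\end{itemize}

\subsection{Controlled Systems. Data and Tests}
We write the system pathwise. After the history $e$,
\begin{equation}\label{eq1}
\dot X_t=\bar A(e,t)X_t+B(e,t)u(e,t)\ \text{ until the next jump},\qquad X_t=D(e,t,\theta)X_{t-}\ \text{ at a jump }(t,\theta).
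\end{equation}
\begin{assumption}
Throughout the paper, the matrices $\bar A$, $B$ and $D$ are bounded and Borel.
\end{assumption}
For a bounded intensity $\lambda$, a post-jump measure $Q$ and bounded predictable $A,B,C$ as in \cite{G}, equation (\ref{eq0}) has this form with $\bar A=A-\lambda\int_EC(\theta)Q(d\theta)$ and $D=I_n+C$.

Let $\Phi_\omega(T,t)$ carry the state just after time $t$ to time $T$, along $\omega$ and without control. For a finite family $F=(\omega_1,\ldots,\omega_k)$, let $\tau_{ab}$ be the first time at which $\omega_a$ and $\omega_b$ differ, or $T$ if they coincide. We define the block matrices
\begin{equation}\label{Gram}
M_a=\Phi_{\omega_a}(T,0),\qquad\mathcal G_{ab}=\int_0^{\tau_{ab}}\Phi_{\omega_a}(T,t)B_tB_t^*\Phi_{\omega_b}(T,t)^*dt.
\end{equation}
Then $\mathcal G$ is the Gramian of the map $u\mapsto(X_T^{0,u}(\omega_a))_a$, so that
\[\mathcal R_F:=\left\{\left(X_T^{x,u}(\omega_a)\right)_{a\leq k}:\ x\in\R^n,\ u\text{ bounded}\right\}=\operatorname{Range}(MM^*+\mathcal G).\]

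A \textit{datum} is a probability kernel $\nu(\omega,dy)$ from $\Omega$ to $\R^n$. It is the law of the terminal state given the scenario. A random variable $\xi$ is identified with the kernel $\delta_\xi$. The \textit{model} $\mathcal M$ is the set of finite convex combinations of the data $X_T^{x,u}$, with $x\in\R^n$ and $u\in\mathcal U$. Thus the pair $(x,u)$ may vary from cell to cell, independently of the switching.

We fix a noise level $\sigma>0$. A sample of size $m$ from $\nu$ consists of independent pairs $(\omega_a,y_a+\sigma g_a)$, $a\leq m$. Here $(\omega_a,y_a)$ has law $\PP(d\omega)\nu(\omega,dy)$ and $g_a$ is an independent standard Gaussian vector. A \textit{test} is a Borel function of the sample with values in $[0,1]$. Its mean is its \textit{power} at $\nu$, and the supremum of its powers over $\mathcal M$ is its \textit{level}.

\begin{definition}
\begin{itemize}
\item[i.] A datum $\nu$ is \textbf{irrefutable} if, for every sample size, the power at $\nu$ of every test is at most its level.
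\item[ii.] A random variable $\xi$ is \textbf{reachable in probability} (resp. \textbf{in $\LL^p$}) if it is a limit in probability (resp. in $\LL^p$) of terminal states $X_T^{x,u}$ with $x\in\R^n$ and $u\in\mathcal U$.
\end{itemize}
\end{definition}
In the setting of \cite{G}, reachability in $\LL^2$ is the condition $V(T,\xi)=0$, see \cite[Proposition 4.1]{G}.

\section{Basic Results and Examples}\label{SecBasic}
\subsection{Separation Approach and Abstract Results}
Fix a countable algebra generating the Borel sets of $\Omega$. Fix also a countable dense subset of $C_0(\R^n)$ made of compactly supported piecewise affine functions. An \textit{elementary cost} is a finite linear combination of products $\one_G(\omega)\phi(y)$ taken from these two families. We write
\[\scal{\nu,c}=\E\int c(\omega,y)\,\nu(\omega,dy),\]
and $\nu_k\to\nu$ if $\scal{\nu_k,c}\to\scal{\nu,c}$ for every elementary $c$. By density, the convergence extends to $c\in\LL^1(\Omega;C_0(\R^n))$. Since the limit has full mass, a cut-off in $y$ extends it to every bounded Borel $c$ that is continuous in $y$. This is the stable convergence of Young measures \cite{CRV}. Truncating a control shows that bounded controls already generate the closure $\overline{\mathcal M}$.

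\begin{proposition}\label{PropTest}
\begin{itemize}
\item[1.] A datum is irrefutable if and only if it belongs to $\overline{\mathcal M}$.
\item[2.] For every $\alpha\in(0,1)$ there is one sequence of tests of level at most $\alpha$ whose power at each $\nu\notin\overline{\mathcal M}$ tends to $1$ exponentially fast in $m$.
\item[3.] A random variable is irrefutable if and only if it is reachable in probability.
\end{itemize}
\end{proposition}
The proof is standard and is given in Section \ref{SecProofs}. The remaining task is to describe $\overline{\mathcal M}$.

\subsection{Irrefutable Data That Are Not Approximately Reachable}
\begin{example}\label{Exp1}
Let two modes alternate at rate $1$, and let $n=3$, $d=1$. Between jumps, $\dot X^1=u$, $\dot X^2=X^1$ and $\dot X^3=X^2$. Each jump exchanges $X^1$ and $X^2$. Consider $\xi=(0,0,\one_{T_1>T})$.
\begin{itemize}
\item Stay at $0$ until $T-\delta$ and then, if no jump has occurred, steer to $(0,0,1)$. This gives $\PP(X_T\neq\xi)\leq\delta$, so $\xi$ is irrefutable.
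\item Let $a_0=1$ and $\beta_0=0$. Let $\dot a=a$ and $\dot\beta=\beta-1$ between jumps, and let both processes change sign at each jump. They are bounded, and $|a|\geq1$. With $\tilde q_t$ the compensated counting process, every admissible control gives
\[d(aX^2)_t=-a_{t-}(X^1+X^2)_{t-}\,d\tilde q_t,\qquad d(X^3+\beta X^2)_t=-\beta_{t-}(X^1+X^2)_{t-}\,d\tilde q_t.\]
The variables $W=\tilde q_{T\wedge T_1}$ and $W'=\int_0^{T\wedge T_1}(\beta/a)_{t-}d\tilde q_t$ are bounded, and It\^o's isometry yields
\[\E\left[(X_T^3+\beta_TX_T^2)W\right]=\E\left[a_TX_T^2W'\right].\]
For $\xi$, the two sides equal $-Te^{-T}$ and $0$. Hence $\xi$ is not reachable in $\LL^1$, and a fortiori not in $\LL^2$.
\end{itemize}
\end{example}
With time-dependent coefficients, the gap can occur for all exponents at once.
\begin{example}\label{Exp2}
Take $T=2$, $n=2$, $\bar A=0$, $D=I_2$ and a single jump at rate $1$, after which $B=0$. Split each interval $[1-2^{1-k},1-2^{-k})$, $k\geq1$, into two halves. Before the jump, let $B=(1,e^{-k^2})^*$ on the second half, and $B=0$ at all other times. Two consecutive late intervals suffice to move from $0$ to $(0,1)$. Thus $\xi=(0,\one_{T_1>1})$ is reachable in probability.

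Let $x_k$ be the pre-jump state on the $k$-th first half and $x_\infty$ the one on $[1,2]$. Then
\[x_\infty^2-x_1^2=\sum_ke^{-k^2}(x_{k+1}^1-x_k^1),\qquad|x_k|^p\leq\kappa2^k\,\E|X_T-\xi|^p.\]
Convergence to $\xi$ in $\LL^p$ would force both $x^2_\infty\to0$ and $x^2_\infty\to1$. So $\xi$ is not reachable in $\LL^p$ for any $p>0$.
\end{example}

\section{Irrefutable Data}\label{SecMain}
\subsection{A Finite-Scenario Criterion}
\begin{thm}\label{ThMain}
\begin{itemize}
\item[1.] A datum $\nu$ is irrefutable if and only if there is a Borel set $\Omega_0$ of probability one with the following property: for every finite family $F=(\omega_1,\ldots,\omega_k)$ in $\Omega_0$, the laws $\nu(\omega_1),\ldots,\nu(\omega_k)$ admit a coupling carried by $\mathcal R_F$.
\item[2.] In particular, $\xi$ is reachable in probability if and only if there is a Borel set $\Omega_0$ of probability one such that $(\xi(\omega_a))_a\in\operatorname{Range}(MM^*+\mathcal G)$ for every finite family in $\Omega_0$.
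\end{itemize}
\end{thm}

\begin{remark}
\begin{itemize}
\item[i.] The sufficiency in assertion 2 is false for general linear spaces of random variables. On $(0,1)$, the span of the functions $t^{k^2}$ interpolates arbitrary values on every finite set. Yet its limits in measure have continuous versions, by the Remez-type inequality of \cite{BE}.
\item[ii.] Suppose one approximates the mean-square distance from $\xi$ to the reachable set by replacing $\PP$ with a finite scenario tree chosen in $\Omega_0$. In Example \ref{Exp1}, every such tree returns $0$, although the distance is positive.
\end{itemize}
\end{remark}

The theorem also identifies the part of the mean-square distance that survives truncation of the error.
\begin{cor}\label{CorMean}
\begin{itemize}
\item[1.] If $\nu$ is irrefutable and $\nu(\omega)$ has a finite first moment almost surely, then $\int y\,\nu(\cdot,dy)$ is reachable in probability.
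\item[2.] For every square-integrable $\xi$,
\[\lim_{N\to\infty}\inf_{x,u}\E\left[N\wedge|X_T^{x,u}-\xi|^2\right]=\min\left\{\E|\xi'-\xi|^2:\ \xi'\text{ reachable in probability}\right\}.\]
\end{itemize}
\end{cor}

\subsection{The Markovian Case}
\begin{assumption}\label{AssMarkov}
The set $E$ is finite and $\Gamma$ is a homogeneous Markov chain with rates $q_{ij}$. Every mode is accessible from the initial one. The coefficients are constant matrices $\bar A_i,B_i$ in mode $i$, and $D_{ij}$ at a jump from $i$ to $j$.
\end{assumption}
Absorbing modes are allowed. A chain stopped at its $J$-th jump, as in \cite{G}, is covered by adding a jump counter to the mode. We set
\[E_i=\{j\neq i:q_{ij}>0\},\qquad R_i=\operatorname{Range}\left[B_i,\bar A_iB_i,\ldots,\bar A_i^{n-1}B_i\right].\]
Let $S_i(t)$ be the space of families $(y,(y_j)_{j\in E_i})$ for which one $x\in\R^n$ satisfies
\begin{equation}\label{star}
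y\in e^{(T-t)\bar A_i}x+R_i,\qquad y_j\in e^{(T-t)\bar A_j}D_{ij}x+R_j\quad\text{for all }j\in E_i.
\end{equation}

\begin{thm}\label{ThMarkov}
Let Assumption \ref{AssMarkov} hold.
\begin{itemize}
\item[1.] A datum $\nu$ is irrefutable if and only if, for $\PP$-almost every $e$, with last mode $i$, and almost every $t\in(t_e,T)$, the laws $\nu(e)$ and $\nu(e\oplus(t,j))$, $j\in E_i$, admit a coupling carried by $S_i(t)$.
\item[2.] Every datum is irrefutable if and only if, for every mode $i$, the map
\begin{equation}\label{rank}
R_i\ni x\longmapsto(D_{ij}x+R_j)_{j\in E_i}\in\prod_{j\in E_i}\R^n/R_j
\end{equation}
is onto. Otherwise some bounded random variable is not reachable in probability.
\item[3.] If $0<p<1$, every $\xi\in\LL^p$ that is reachable in probability is reachable in $\LL^p$.
\end{itemize}
\end{thm}
Example \ref{Exp1} shows that assertion 3 fails for $p\geq1$.

\begin{example}
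In \cite[Example 4.6]{G} one has $\bar A=\operatorname{diag}(1,0)$, $B=(0,1)^*$ and $D=I_2$. Relation (\ref{star}) reads $y^1=y_j^1$. So a datum is irrefutable exactly when its first coordinate is independent of the switching.
\end{example}

\begin{example}
The constraints on laws can be inequalities. Let $\dot X=u\in\R^2$ in the initial mode. From there the chain jumps to one of three absorbing modes in which $X$ is constant. The three jumps send $x$ to $(x^1,0)$, $(x^2,0)$ and $(x^1+x^2,0)$. Suppose that, after a jump to mode $j$ at time $t$, the terminal state is $(Y_j,0)$ with $Y_j$ centered Gaussian of standard deviation $s_j(t)$. A coupling with $Y_3=Y_1+Y_2$ exists if and only if $|s_1-s_2|\leq s_3\leq s_1+s_2$. The datum is irrefutable exactly when these inequalities hold for almost every $t$.
\end{example}

\subsection{Energy Budgets and Sample Sizes}
If all the modes are controllable, then (\ref{rank}) is onto and no datum refutes the model. One may then bound the energy. Let $\mathcal M_{\mathcal E}$ consist of the convex combinations for which the average of $|x|^2+\|u\|^2$ is at most $\mathcal E$. Let $m(\mathcal E,\xi)\in\mathbb N\cup\{\infty\}$ be the least sample size for which some test has power at most $1/3$ on $\mathcal M_{\mathcal E}$ and at least $2/3$ at $\xi$. The \textit{controllability index} of mode $j$ is the least $k$ such that $[B_j,\ldots,\bar A_j^{k-1}B_j]$ has rank $n$.

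\begin{thm}\label{ThBudget}
Let Assumption \ref{AssMarkov} hold, with a non-absorbing initial mode and $R_i=\R^n$ for all $i$. Let $r$ be the largest controllability index of a mode in $\bigcup_iE_i$, and assume $r\geq2$. There is a constant $\kappa$, depending on the system, $T$ and $\sigma$, such that the following holds for all $\mathcal E\geq\kappa$.
\begin{itemize}
\item[1.] For every random variable with $|\xi|\leq1$, there is a control with $\|u\|^2\leq\mathcal E$ and $\PP(X_T^{0,u}\neq\xi)\leq\kappa\mathcal E^{-1/(2r-2)}$. Consequently,
\[m(\mathcal E,\xi)\geq(3\kappa)^{-1}\mathcal E^{1/(2r-2)}.\]
\item[2.] There is a random variable $\xi^*$, not depending on $\mathcal E$, with $|\xi^*|\leq1$ and $m(\mathcal E,\xi^*)\leq\kappa\mathcal E^{1/(2r-2)}$.
\end{itemize}
\end{thm}
Both exponents in assertion 1 are therefore optimal for every such system. They do not depend on the jump matrices $D_{ij}$.

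\section{Structural Reduction to Finitely Many Scenarios}\label{SecStruct}
\subsection{Finite Witnesses}
A cost is \textit{tame} if $c(\omega,y)=\mathsf c(\pi(\omega),y)$, where $\pi$ is a Borel map into a semialgebraic set $S$, and $\mathsf c:S\times\R^n\to\R$ is semialgebraic, bounded and uniformly Lipschitz in $y$. Elementary costs are tame. They remain so after adding a bounded Borel function of $\omega$.

\begin{thm}\label{ThWitness}
Let $c$ be a tame cost, $\Omega_0$ a Borel set of probability one and $\eps>0$. There is a finitely supported probability $\PP'$ on $\Omega_0$ such that, for every $x\in\R^n$,
\[\inf_u\int c\left(\omega,X_T^{x,u}(\omega)\right)\PP'(d\omega)\ \geq\ \inf_u\int c\left(\omega,X_T^{x,u}(\omega)\right)\PP(d\omega)-\eps,\]
where the infima are taken over all bounded controls.
\end{thm}
Thus a control tailored to the scenarios of $\PP'$, however large, gains at most $\eps$ over the true optimal value.

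\subsection{Structure Elements}
The proof uses two facts. The first concerns the deterministic equation $\dot y=b(t)u$, where $b$ is bounded and Borel on $[t_0,T]$ and zero elsewhere. For an interval $I$, we define the linear space
\[R(I)=\left\{\int_Ib(t)u(t)\,dt:\ u\text{ bounded}\right\}.\]

\begin{lemma}\label{LemmaBlocks}
Let $\mu_1$ be a finite measure on $(t_0,T]$ and $\eps>0$. There are finitely many disjoint compact intervals $I_l\subset(t_0,T]$, possibly reduced to points, and compact sets $K_l\subset I_l$ with the following properties.
\begin{itemize}
\item[i.] The complement of $K=\bigcup_lK_l$ has $\mu_1$-measure at most $\eps$.
\item[ii.] Let $\rho:K\to\R^n$ be Borel, with $\rho(K_l)\subset R(I_l)$ for all $l$. Then there are bounded controls $u^k$ such that $\int_{t_0}^Tbu^k=0$ and $\int_{t_0}^\cdot bu^k\to\rho$ in $\mu_1$-measure on $K$.
\end{itemize}
\end{lemma}

The second fact is known. The fibers of a semialgebraic set form a Vapnik--Chervonenkis class \cite{La}. A bounded, pointwise measurable family of functions whose subgraphs form such a class obeys the uniform law of large numbers \cite[Theorems 2.4.3 and 2.6.7]{VW}. Together these give the following statement.

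\begin{lemma}\label{LemmaVC}
Let $\mathsf w:S\times\R^n\to[0,1]$ be semialgebraic and continuous in its second variable. For every i.i.d. sequence $(\pi_a)$ in $S$,
\[\lim_{s\to\infty}\E\sup_{y\in\R^n}\Big|\frac1s\sum_{a\leq s}\mathsf w(\pi_a,y)-\E\,\mathsf w(\pi_1,y)\Big|=0.\]
\end{lemma}

\section{Conclusion and Perspectives}\label{SecConcl}
The testable content of a piecewise linear switched model with unconstrained controls consists of the linear relations it imposes on finitely many scenarios. Further constraints, such as the martingale identity in Example \ref{Exp1}, are seen by the Riccati approach but not by samples. A control can satisfy them through large errors on rare events.

Three restrictions should be kept in mind. The switching path is observed and its law is known. The rate in Proposition \ref{PropTest} depends on the datum. Theorem \ref{ThBudget} gives the sharp order for the bounded random variables that are easiest to refute, and not for each of them. We do not know whether Theorem \ref{ThWitness} extends to the polynomial dynamics mentioned in \cite{G}, whose finite-scenario reachable sets need not be semialgebraic.

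\section{Proofs of Results}\label{SecProofs}
We first prove the abstract and structural statements, and then the results of Section \ref{SecMain}.

\begin{proof}[Proof of Proposition \ref{PropTest}]
Let $\nu_k\in\mathcal M$ converge to $\nu$. The product kernels on $\Omega^m$ converge on products of elementary costs, whose span is dense in $\LL^1(\Omega^m;C_0(\R^{nm}))$. Hence they converge stably. Averaging a test over the Gaussian errors gives a bounded Borel function that is continuous in $(y_1,\ldots,y_m)$. So the powers at $\nu_k$ converge to the power at $\nu$, and $\nu$ is irrefutable.

Let now $\nu\notin\overline{\mathcal M}$. As $\mathcal M$ is convex, some elementary cost separates $\nu$ strictly from $\mathcal M$. Write $f^\sigma$ for the convolution of $f$, in the variable $y$, with the law of the error. A signed measure whose Gaussian convolution vanishes is zero, so the functions $\phi^\sigma$ span a dense subspace of $C_0(\R^n)$. Enumerate as $(f_l)_{l\geq1}$ the elementary costs with rational coefficients and $|f_l|\leq1$. Put $s_l=\sup_{\nu'\in\mathcal M}\scal{\nu',f_l^\sigma}$. Then $\scal{\nu,f_l^\sigma}>s_l$ for some $l$.

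Reject the model if, for some $l$, the sample mean of $f_l$ exceeds $s_l+\sqrt{2\log(2^l/\alpha)/m}$. By Hoeffding's inequality, the level is at most $\sum_l\alpha2^{-l}=\alpha$, and the power at $\nu$ tends to $1$ exponentially fast. This proves assertions 1 and 2.

Convergence in probability implies stable convergence. Conversely, let $\nu_k\in\mathcal M$ converge to $\delta_\xi$. Then $\scal{\nu_k,c}\to0$ for $c(\omega,y)=1\wedge|y-\xi(\omega)|$. Some component $X_T^{x,u}$ of $\nu_k$ satisfies $\E[1\wedge|X_T^{x,u}-\xi|]\leq\scal{\nu_k,c}$, which proves assertion 3.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemmaBlocks}]
Let $R(t)$ be the intersection of the spaces $R(I)$ over the open intervals $I\ni t$. The dimension is finite, so $R(t)=R(I)$ for all sufficiently small such $I$. These may be taken with rational ends, hence $R(\cdot)$ takes countably many values. For each subspace $R$, the set $\{t:R(t)\subset R\}$ is open. The level sets of $R(\cdot)$ are therefore Borel.

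By inner regularity, all but $\eps/2$ of the mass of $\mu_1$ is carried by finitely many atoms and finitely many disjoint compact subsets of $(t_0,T)$. Each of these compact sets can be taken free of atoms and contained in one level set. The selected atoms are used as intervals $I_l=K_l$, for which $R(I_l)=\{0\}$.

Let $K'$ be one of the compact sets and $R$ the value of $R(\cdot)$ on it. By compactness, every sufficiently short interval $I$ meeting $K'$ satisfies $R(I)\subset R$. If $\mu_1(I\cap K')>0$, then the interior of $I$ meets $K'$, and $R(I)\supset R$. Thus
\begin{equation}\label{full}
R(I)=R\quad\text{for every sufficiently short }I\text{ with }\mu_1(I\cap K')>0.
\end{equation}
Take a fine grid and shrink its cells slightly into disjoint compact intervals, losing mass at most $\eps/2$ from the compact sets. Keep the cells $I_l$ for which $K_l=I_l\cap K'$ has positive mass for one of the sets $K'$. If the grid is fine enough, such a cell meets no other compact set and no selected atom. This gives property i.

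For property ii, it suffices to work in one non-degenerate $I_l$, with controls supported in $I_l$. By density in measure, we may assume that $\rho$ is a step function with values in $R(I_l)$. Cover its discontinuities and the two ends of $I_l$ by finitely many disjoint subintervals of $I_l$. As $\mu_1$ has no atom on $K_l$, we can do so with each subinterval having positive mass in $K_l$ and with their total mass in $K_l$ arbitrarily small. By (\ref{full}), each of them allows any increment in $R(I_l)$. So some control supported in their union produces a path that starts at $0$, equals $\rho$ between the subintervals, and ends at $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThWitness}]
We may assume $0\leq c\leq1$. Conditioning $\PP$ on having at most $J$ jumps changes all expected costs by a uniformly small amount when $J$ is large. It also suffices to find $\PP'$ of mass at most one, since adding mass cannot decrease the cost.

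For a finite measure $P$ on $\Omega_e$, let $v(e,P,x)$ be the infimum of $\int c(\omega,X_T(\omega))P(d\omega)$ over bounded controls, when the state just after $t_e$ is $x$. We prove the following claim by induction on $J$.

\smallskip
\textit{Let $P$ be a probability on $\Omega_e\cap\Omega_0$ under which at most $J$ jumps follow $e$, and let $\eps>0$. There is a finitely supported measure $P'$ on $\Omega_e\cap\Omega_0$, of mass at most one, such that $v(e,P',\cdot)\geq v(e,P,\cdot)-\eps$ on $\R^n$.}
\smallskip

For $J=0$, take $P'=P=\delta_e$. Let $J\geq1$.

\underline{Step 0.} (Two descriptions of $v$)\\
Let $\mathcal U_0$ be the set of rational-valued simple functions on a countable algebra generating the Borel sets of $\Omega\times[0,T]$. It is countable, and dense in $\LL^1$ of every finite measure. When the number of jumps is bounded, the expected cost is Lipschitz in $x$. It is also Lipschitz in $u$ for the norm of $\LL^1(P\otimes dt)$. So the infimum defining $v$ can be taken over $\mathcal U_0$. In particular, $v$ is continuous in $x$, and Borel along Borel families of pairs $(e,P)$.

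If $P'=\sum_{a\leq k}p_a\delta_{\omega_a}$, and $M,\mathcal G$ are the matrices (\ref{Gram}) computed from time $t_e$, then
\begin{equation}\label{finite}
v(e,P',x)=\inf_{\zeta\in\R^{nk}}\sum_{a\leq k}p_a\,\mathsf c\left(\pi(\omega_a),M_ax+(\mathcal G\zeta)_a\right).
\end{equation}
For fixed $k$, the Tarski--Seidenberg theorem shows that this is a semialgebraic function of $x$ and of the parameters $p_a,\pi(\omega_a),M_a,\mathcal G$. It is Lipschitz in $x$ for each value of the parameters.

\underline{Step 1.} (Conditioning on the next jump)\\
Disintegrate
\[P=p_0\delta_e+\int P_z\,\mu(dz),\qquad z=(t,\theta),\qquad\mu(dz)=\mu_1(dt)Q_t(d\theta),\]
where $P_z$ is a probability on $\Omega_{e\oplus z}$. For $\mu$-almost every $z$, the induction hypothesis applies to $P_z$. Let $\Psi$ be the fundamental matrix of $\bar A(e,\cdot)$ with $\Psi(t_e)=I_n$, and let $b=\Psi^{-1}B(e,\cdot)$. Until the next jump, the state is $\Psi(t)y(t)$, where $y(t)=x+\int_{t_e}^tbu$. We call such a $y$ a \textit{path from $x$}, and we put
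\[w(z,y)=v\left(e\oplus z,P_z,D(e,z)\Psi(t)y\right).\]
Every path from $x$ satisfies
\begin{equation}\label{dpp}
v(e,P,x)\leq p_0\,c\left(e,\Psi(T)y(T)\right)+\int w(z,y(t))\,\mu(dz).
\end{equation}
Indeed, after a jump $z$, use the first element of $\mathcal U_0$ that is optimal up to $\eta>0$. Replace it by $0$ if its index exceeds $k$. This defines a bounded predictable control. Let $k\to\infty$ and then $\eta\to0$.

\underline{Step 2.} (Finite witnesses after the jump)\\
Encode finitely supported measures by their points and weights. Consider the pairs $(z,P')$ for which $P'$ satisfies the claim for $(e\oplus z,P_z,\eps)$. They form a Borel set, because the inequality can be checked at rational points. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} gives a universally measurable selection $z\mapsto P'_z$.

Choose $k$ and a Borel set $Z$, with $\mu(Z^c)\leq\eps$, on which this selection is Borel and uses at most $k$ points. Set $P'_z=0$ outside $Z$, and
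\[w'(z,y)=v\left(e\oplus z,P'_z,D(e,z)\Psi(t)y\right),\qquad h(t,y)=\int w'((t,\theta),y)\,Q_t(d\theta).\]
Allowing zero weights in (\ref{finite}), we have $w'(z,y)=\mathsf w(\pi'(z),y)$ with $\pi'$ Borel and $\mathsf w$ as in Lemma \ref{LemmaVC}. Moreover, $w\leq w'+\eps$ on $Z$. Apply Lemma \ref{LemmaBlocks} to $b$ and $\mu_1$. By (\ref{dpp}), every path from $x$ satisfies
\begin{equation}\label{dpp2}
v(e,P,x)\leq p_0\,c\left(e,\Psi(T)y(T)\right)+\int_Kh(t,y(t))\,\mu_1(dt)+3\eps.
\end{equation}

\underline{Step 3.} (Relaxation on the blocks)\\
Write $R^l=R(I_l)$ and $y_l=y(\min I_l)$. Then $y(t)\in y_l+R^l$ for $t\in I_l$. Using a countable dense subset of $R^l$, choose a Borel map $\rho:K_l\to R^l$ such that $y(t)+\rho(t)$ minimizes $h(t,\cdot)$ over $y_l+R^l$ up to $\eps$.

Lemma \ref{LemmaBlocks} provides paths from $x$ that end at $y(T)$ and converge to $y+\rho$ in measure on $K$. The function $h$ is bounded, and continuous in $y$. Applying (\ref{dpp2}) to these paths, we get, for every path $y$ from $x$,
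\begin{equation}\label{relax}
v(e,P,x)\leq p_0\,c\left(e,\Psi(T)y(T)\right)+\sum_l\int_{K_l}\inf_{\rho\in R^l}h(t,y_l+\rho)\,\mu_1(dt)+4\eps.
\end{equation}

\underline{Step 4.} (Sampling the marks, then the times)\\
For $\mathbf z=(t,\theta_1,\ldots,\theta_s)$, define
\[\hat h(\mathbf z,y)=\frac1s\sum_{a\leq s}w'((t,\theta_a),y),\qquad\hat\mu(d\mathbf z)=\mu_1(dt)\,Q_t(d\theta_1)\cdots Q_t(d\theta_s).\]
By Lemma \ref{LemmaVC} and dominated convergence in $t$, we can fix $s$ so that
\[\int\sup_y|\hat h(\mathbf z,y)-h(t,y)|\,\hat\mu(d\mathbf z)\leq\eps.\]
The function $g_l(\mathbf z,y)=\inf_{\rho\in R^l}\hat h(\mathbf z,y+\rho)$ is again semialgebraic in $y$ and in finitely many Borel parameters, and Lipschitz in $y$. A second use of Lemma \ref{LemmaVC} gives a finitely supported measure $\hat\mu_l$ on $K_l\times E^s$, of mass $\mu_1(K_l)$, such that
\[\int g_l(\cdot,y)\,d\hat\mu_l\geq\int_{K_l\times E^s}g_l(\cdot,y)\,d\hat\mu-\eps\mu_1(K_l)\qquad\text{for all }y\in\R^n.\]
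Consequently, for every choice of the vectors $y_l$,
\begin{equation}\label{sample}
\sum_l\int g_l(\cdot,y_l)\,d\hat\mu_l\geq\sum_l\int_{K_l}\inf_{\rho\in R^l}h(t,y_l+\rho)\,\mu_1(dt)-2\eps.
\end{equation}

\underline{Step 5.} (Conclusion)\\
The measure
\[P'=p_0\delta_e+\sum_l\int\frac1s\sum_{a\leq s}P'_{(t,\theta_a)}\,\hat\mu_l(d\mathbf z)\]
is finitely supported in $\Omega_e\cap\Omega_0$ and has mass at most one. Take any $x$ and any bounded control, and let $y$ be the corresponding path from $x$. By the definition of $w'$, its cost under $P'$ is at least
\[p_0\,c\left(e,\Psi(T)y(T)\right)+\sum_l\int\hat h(\mathbf z,y(t))\,\hat\mu_l(d\mathbf z).\]
For $t\in K_l$ we have $\hat h(\mathbf z,y(t))\geq g_l(\mathbf z,y_l)$. By (\ref{sample}) and (\ref{relax}), the cost is at least $v(e,P,x)-6\eps$. As $\eps$ is arbitrary, the claim follows. The theorem is the case $e=\emptyset$.
\end{proof}

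\begin{proof}[Proof of Theorem \ref{ThMain}]
By Proposition \ref{PropTest}, we have to show that the coupling condition characterizes $\overline{\mathcal M}$. Assertion 2 is then the case $\nu=\delta_\xi$.

Let $\nu\in\overline{\mathcal M}$, and let $(\phi_a)$ be dense in the unit ball of $C_0(\R^n)$. The affine map $\nu'\mapsto(2^{-a}\int\phi_a\,d\nu')_a$ sends stable convergence to weak convergence in $\LL^2(\Omega;\ell^2)$. By Mazur's lemma and extraction, there are $\nu_k\in\mathcal M$, built from bounded controls, such that $\nu_k(\omega)\to\nu(\omega)$ weakly for every $\omega$ in a Borel set $\Omega_0$ of probability one.

Let $F$ be a finite family in $\Omega_0$. Draw $(x,u)$ with the weights defining $\nu_k$. The law of $(X_T^{x,u}(\omega))_{\omega\in F}$ is a coupling of the laws $\nu_k(\omega)$, carried by $\mathcal R_F$. These couplings are tight because their marginals converge. Since $\mathcal R_F$ is closed, any limit point is the required coupling.

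Conversely, assume the coupling condition on $\Omega_0$, and suppose that $\nu\notin\overline{\mathcal M}$. There are an elementary cost $c$ and $\delta>0$ such that $\E\,c(\cdot,X_T^{x,u})\geq\scal{\nu,c}+2\delta$ for all $(x,u)$. The cost
\[\tilde c(\omega,y)=c(\omega,y)-\int c(\omega,y')\,\nu(\omega,dy')\]
is tame. Theorem \ref{ThWitness} provides a family $F=(\omega_a)$ in $\Omega_0$ and weights $p_a$ such that
\[\sum_ap_a\,\tilde c(\omega_a,y_a)\geq\delta\qquad\text{for all }(y_a)\in\mathcal R_F.\]
Under a coupling of the laws $\nu(\omega_a)$ carried by $\mathcal R_F$, the left-hand side has mean zero. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorMean}]
The mean of a coupling carried by $\mathcal R_F$ lies in $\mathcal R_F$. So assertion 1 follows from the two parts of Theorem \ref{ThMain}.

In assertion 2, the limit $\Lambda$ exists by monotonicity. By bounded convergence, $\Lambda\leq\E|\xi'-\xi|^2$ for every $\xi'$ reachable in probability. In particular $\Lambda<\infty$. Choose terminal states $\xi_k$ with $\E[k\wedge|\xi_k-\xi|^2]\leq\Lambda+1/k$. They are tight. By Prokhorov's theorem for Young measures \cite{CRV}, a subsequence converges stably to some $\nu\in\overline{\mathcal M}$. For every $N$ we have $\E\int N\wedge|y-\xi|^2\,\nu(dy)\leq\Lambda$. By monotone convergence and Jensen's inequality, the mean $\xi'$ of $\nu$ exists and satisfies $\E|\xi'-\xi|^2\leq\Lambda$. It is reachable in probability by assertion 1.
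\end{proof}

From now on, Assumption \ref{AssMarkov} holds. Let $\lambda_i=\sum_{j\in E_i}q_{ij}$ and $\bar\lambda=\max_i\lambda_i$. Let $\ell(G)$ be the expected number of prefixes of $\omega$ lying in $G$, including $\emptyset$ and $\omega$ itself. For histories $e$ with last mode $i$,
\begin{equation}\label{ell}
\PP(de)=e^{-\lambda_i(T-t_e)}\ell(de),\qquad\ell\left(d(e\oplus(t,j))\right)=q_{ij}\,e^{-\lambda_i(t-t_e)}\,\ell(de)\,dt.
\end{equation}
The exponential factors lie between $e^{-\bar\lambda T}$ and $1$.

\begin{lemma}\label{LemmaLp}
Let $0<p<1$ and $t_0<T$. Consider the solutions of $\dot{\mathbf x}=\bar A_i\mathbf x+B_iu$, $\mathbf x(t_0)=0$, with bounded controls. The pairs $(\mathbf x,\mathbf x(T))$ are dense in $\LL^p([t_0,T];R_i)\times R_i$.
\end{lemma}
\begin{proof}
Set $y=e^{-t\bar A_i}\mathbf x$, so that $\dot y=bu$ with $b(t)=e^{-t\bar A_i}B_i$. Let $\mathcal Y$ be the closure of the linear space of pairs $(y,y(T))$. For $t\in(t_0,T)$, write $H_t(v)=(v\one_{[t,T]},v)$.

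We claim that $H_t(b^{(k)}(t)a)\in\mathcal Y$ for all such $t$, all $k\geq0$ and all $a\in\R^d$. For $k=0$, use the controls $\eta^{-1}a\one_{[t,t+\eta]}$ and let $\eta\to0$. Given the claim for $k$, consider
\[\eta^{-1}\left[H_{t+\eta}\left(b^{(k)}(t+\eta)a\right)-H_t\left(b^{(k)}(t)a\right)\right]\in\mathcal Y.\]
On $[t,t+\eta]$ its first component has size $O(1/\eta)$, which contributes $O(\eta^{1-p})$ to the integral of the $p$-th power. After $t+\eta$ it is a constant tending to $b^{(k+1)}(t)a$. This proves the claim for $k+1$.

The vectors $b^{(k)}(t)a$ span $R_i$, so $H_t(v)\in\mathcal Y$ for all $v\in R_i$. Sums of these elements give step functions, and letting $t\uparrow T$ gives $(0,v)$. Hence $\mathcal Y$ is the whole space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMarkov}]
1. Call the family formed by $e$ and the $e\oplus(t,j)$, $j\in E_i$, the \textit{star} of $(e,t)$. Its \textit{center} is $e$, and the other members are its \textit{leaves}. On a star, the terminal values of any control satisfy (\ref{star}) with $x=X_{t-}$. By (\ref{ell}), almost every star lies in a given set of probability one. Necessity thus follows from Theorem \ref{ThMain}.

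For sufficiency, let $\Omega_0$ consist of the scenarios that use only transitions of positive rate, have no jump at $T$, and have no prefix $e\oplus(t,j)$ with $(e,t)$ in the exceptional null set. Then $\PP(\Omega_0)=1$.

Given a finite family in $\Omega_0$, collect the stars of all $(e,t)$ such that some $e\oplus(t,j)$ is a prefix of one of its members. Order them by the number of jumps of their centers. The center of each star is $\emptyset$ or a leaf of an earlier star, while its leaves belong to no earlier star. Draw $y_\emptyset$ with law $\nu(\emptyset)$. Then, star by star, draw the values at the leaves from the given coupling, conditionally on the value at the center. This yields random vectors $y_e$ with laws $\nu(e)$ that almost surely satisfy (\ref{star}) on every collected star.

It remains to realize such values by one control. Start from $e^{-T\bar A_i}y_\emptyset$, where $i$ is the initial mode. Suppose that, just after a history $e$ with last mode $i$, the state lies in $e^{-(T-t_e)\bar A_i}y_e+R_i$. Each star $(e,t)$ provides, through (\ref{star}), a point
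\[x_t\in e^{-(T-t)\bar A_i}y_e+R_i.\]
By Kalman's theorem, a bounded control $u(e,\cdot)$ leads the state through these finitely many points and then to $y_e$ at time $T$. After a jump $(t,j)$, the state $D_{ij}x_t$ satisfies the same hypothesis for $e\oplus(t,j)$. By induction all the values are attained, and Theorem \ref{ThMain} applies.

2. Multiply the relations (\ref{star}) by $e^{-(T-t)\bar A_i}$ and $e^{-(T-t)\bar A_j}$, which preserve $R_i$ and $R_j$. Then $S_i(t)$ becomes the space of families
\[\left(x+\rho,\,(D_{ij}x+\rho_j)_j\right),\qquad x\in\R^n,\ \rho\in R_i,\ \rho_j\in R_j.\]
This space does not depend on $t$. It is the whole product if and only if (\ref{rank}) is onto. If so for all $i$, any coupling will do.

Otherwise, let $(z_j)$ represent a family outside the range of (\ref{rank}), for a mode $i$ that can be reached in $k$ jumps. Put $\xi(e\oplus(t,j))=e^{(T-t)\bar A_j}z_j$ when $e$ has $k$ jumps and ends in $i$, and $\xi=0$ elsewhere. This bounded variable violates the condition in assertion 1.

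3. By assertion 1, the values of $\xi$ on almost every star satisfy (\ref{star}). In the time-independent form just obtained, $x$ can be chosen as a fixed linear function of the family. This gives a Borel choice $x(e,t)$ with
\[|x(e,t)|\leq\kappa\Big(|\xi(e)|+\sum_{j\in E_i}|\xi(e\oplus(t,j))|\Big).\]
Put $x^+(e\oplus(t,j))=D_{ij}x(e,t)$, and $x^+(\emptyset)=e^{-T\bar A_i}\xi(\emptyset)$ for the initial mode $i$. By (\ref{ell}),
\[\int\Big(|x^+(e)|^p+\int_{t_e}^T|x(e,t)|^pdt\Big)\ell(de)<\infty.\]
For almost every $e$, with last mode $i$, both $x(e,\cdot)$ and $\xi(e)$ differ from the uncontrolled motion issued from $x^+(e)$ by elements of $R_i$.

Fix $\eps>0$ and a sequence $(u^k)$ of bounded deterministic controls that is dense in $\LL^1([0,T];\R^d)$. By Lemma \ref{LemmaLp}, there is a first index $k(e)$ for which the solution $\mathbf x_e$ in mode $i$, issued from $x^+(e)$ with control $u^{k(e)}$, satisfies
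\[\int_{t_e}^T|\mathbf x_e(t)-x(e,t)|^pdt+|\mathbf x_e(T)-\xi(e)|^p<\eps.\]
Use $u^{k(e)}$ after each history $e$, and switch the control off permanently at the first history with $k(e)>N$. The resulting control is bounded and predictable.

Each jump $(t,j)$ from a history $e$ at which the control is on adds an error $D_{ij}(\mathbf x_e(t)-x(e,t))$. By linearity, this error is then transported by $\Phi(T,t)$. If the control is never switched off, $X_T-\xi$ is the sum of the transported errors and of $\mathbf x_\omega(T)-\xi(\omega)$. If it is switched off at $e$, the last term is replaced by $\Phi(T,t_e)x^+(e)-\xi$.

The conditional $p$-th moment of $\Phi(T,t_e)$ given $e$ is bounded, since the number of remaining jumps is dominated by a Poisson variable. The subadditivity of $|\cdot|^p$ and (\ref{ell}) give
\[\E|X_T-\xi|^p\leq\kappa\eps+\kappa\int_{\{k(e)>N\}}|x^+(e)|^p\,\ell(de)+\E\left[|\xi|^p\one_{\text{off}}\right].\]
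Since $\PP(\text{off})\leq\ell(k(e)>N)$, the last two terms vanish as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThBudget}]
1. We use Seidman's estimate \cite{Se}. In a controllable mode of index at most $r$, the minimal energy needed to go from $x$ to $y$ in time $s\leq T$ is at most $\kappa s^{1-2r}(|x|+|y|)^2$. By the Cauchy--Schwarz inequality, the corresponding trajectory is bounded by $\kappa s^{1-r}(|x|+|y|)$.

Start from $0$. After each history $e$, apply the minimal energy control that would reach $\xi(e)$ at time $T$ if no further jump occurred. Before the first jump, the state and the energy are bounded by a constant. Put $s_k=T-T_k$. By induction, the energy planned after the $k$-th jump is at most
\[U_k=\kappa_0^k\,s_k^{1-2r}\prod_{1\leq a<k}s_a^{2-2r},\]
for some constant $\kappa_0$.

Let $\gamma=1/(2r-1)$ and $\eta>0$. The inequality $U_k>\eta$ means that $s_k<\eta^{-\gamma}\kappa_0^{k\gamma}\prod_{a<k}s_a^{\gamma-1}$. The first $k$ jump times have a joint density bounded by $\bar\lambda^k$. Integrating in $s_k$ first, we obtain
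\begin{equation}\label{tail}
\sum_{k\geq1}\PP(T_k<T,\ U_k>\eta)\leq\eta^{-\gamma}\sum_{k\geq1}\frac{(\bar\lambda\kappa_0^\gamma)^k}{(k-1)!}\Big(\int_0^Ts^{\gamma-1}ds\Big)^{k-1}\leq\kappa\eta^{-\gamma}.
\end{equation}
Now switch the control off at the first jump for which $U_k>N$. By (\ref{tail}),
\[\PP(X_T\neq\xi)\leq\kappa N^{-\gamma},\qquad\|u\|^2\leq\kappa+\kappa\int_0^N\eta^{-\gamma}d\eta\leq\kappa(1+N^{1-\gamma}).\]
Take $N^{1-\gamma}$ equal to a small multiple of $\mathcal E$. As $\gamma/(1-\gamma)=1/(2r-2)$, the first statement follows. Samples of size $m$ from $X_T$ and from $\xi$ are at total variation distance at most $m\,\PP(X_T\neq\xi)$. A test with the required powers needs this distance to be at least $1/3$.

2. Choose a transition $i\to j$ such that $j$ has index $r$, and a unit vector $\mathbf v$ orthogonal to the ranges of $B_j,\ldots,\bar A_j^{r-2}B_j$. Fix a sequence of transitions of positive rates from the initial mode to $i$. Let $H$ be the set of histories that follow this sequence with all their jumps before $T/2$. Then $\ell(H)>0$. Define
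\[\varsigma(t)=(-1)^{\lfloor(T-t)^{-r}\rfloor},\qquad\xi^*(e\oplus(t,j))=\varsigma(t)\mathbf v\quad(e\in H,\ t_e<t<T),\]
and $\xi^*=0$ elsewhere. For small $\delta$, let $I_\delta=[T-2\delta,T-\delta]$ and $G_\delta=\{e\oplus(t,j):e\in H,\ t\in I_\delta\}$. By (\ref{ell}), $\kappa^{-1}\delta\leq\PP(G_\delta)\leq\kappa\delta$.

We use the statistic $f(\omega,y)=\one_{G_\delta}(\omega)\,\varsigma(t)\operatorname{sign}\scal{\mathbf v,y}$, where $t$ is the last jump time. Averaging over the Gaussian error replaces the sign by an odd, increasing, bounded Lipschitz function $\chi$. Under $\xi^*$, the mean of $f$ is $\chi(1)\PP(G_\delta)$.

Consider any pair $(x,u)$. On $G_\delta$, write $\scal{\mathbf v,X_T}=\phi_e(t)+\psi$, where
\[\phi_e(t)=\scal{\mathbf v,e^{(T-t)\bar A_j}D_{ij}X_t(e)},\qquad\psi=\int_t^T\scal{\mathbf v,e^{(T-s)\bar A_j}B_ju_s}ds.\]
The choice of $\mathbf v$ gives $|\psi|^2\leq\kappa\delta^{2r-1}\int_0^T|u_s|^2ds$. Hence $\E[\one_{G_\delta}|\psi|]\leq\kappa\delta^r\|u\|$.

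The intervals on which $\varsigma$ is constant have monotone lengths, of order $\delta^{r+1}$ in $I_\delta$. So a primitive of $\varsigma$ on $I_\delta$ is bounded by $\kappa\delta^{r+1}$. The total variation of $\phi_e$ on $I_\delta$ is at most $\kappa(|x|+\int_0^T|u_s|ds)$, where the integral is taken along the scenario $e$. By (\ref{ell}), the integral of this bound against $\ell(de)$ is at most $\kappa(|x|+\|u\|)$. On $G_\delta$, the density of $\PP$ with respect to $\ell(de)\,dt$ is bounded together with its derivative in $t$. An integration by parts in $t$ therefore gives
\[\left|\E\left[\one_{G_\delta}\,\varsigma(t)\,\chi(\phi_e(t))\right]\right|\leq\kappa\delta^{r+1}(1+|x|+\|u\|).\]

By these two bounds and Jensen's inequality, the mean of $f$ is at most $\kappa\delta^r\sqrt{\mathcal E}$ on $\mathcal M_{\mathcal E}$, for $\mathcal E\geq1$. Take $\delta=\delta_0\mathcal E^{-1/(2r-2)}$, with $\delta_0$ a small constant. Then this mean is at most $\kappa\delta_0^{r-1}\delta\leq\frac12\chi(1)\PP(G_\delta)$.

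Reject when the sample mean of $f$ exceeds $\frac34\chi(1)\PP(G_\delta)$. Under every datum, the variance of $f$ is at most $\PP(G_\delta)$. By Chebyshev's inequality, both error probabilities are at most $16/(m\chi(1)^2\PP(G_\delta))$. This is at most $1/3$ as soon as $m\geq\kappa/\delta$, which completes the proof.
\end{proof}

\end{document}
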